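\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{com}{Comment}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The translation flow of Hua--Pickrell measures]{The translation flow of finite or infinite Hua--Pickrell measures and its phase transition at $|s|=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hua--Pickrell measure with parameter $s\in\C$ is decomposed into ergodic components by a finite or infinite spectral measure $\M^{(s)}$. This measure describes a configuration on the line, formed by the reciprocals of the asymptotic eigenvalues. We ask whether the configuration remembers where the origin is. Firstly, we show that $\M^{(s)}$ is quasi-invariant under translations for every $s$. Secondly, we prove that the translation flow is conservative and ergodic for $|s|\le1$, the critical circle included, and totally dissipative for $|s|>1$. Thus the origin can be recovered equivariantly, up to a finite error, exactly when $|s|>1$. Finally, for $0<|s|\le1$, we show that the flow has Krieger type $\mathrm{III}_1$, compute the type of each nontrivial translation, and prove that $|s|$ is an isomorphism invariant. Quasi-invariance and conservativity at $s=1$ were obtained earlier by Bufetov.
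\end{abstract}

\maketitle

\section{Introduction: main objects and results}

\subsection{Main objects}
This paper concerns the spectral measures $\M^{(s)}$, which decompose the Hua--Pickrell measures into ergodic components. Borodin and Olshanski \cite{BO} showed that in the finite case the asymptotic eigenvalues form a determinantal process. Qiu \cite{Q} showed, for all real $s$, that the two remaining parameters of an ergodic component carry no further information. Hence $\M^{(s)}$, finite or not, is a measure on point configurations.

After the inversion $y=1/x$, these are configurations on a line with a marked point, the origin. For $s=0$ one gets the stationary sine process. For $s\ne0$ the origin is a singularity. This suggests two questions.

\begin{quote}\em
If the configuration is translated by an unknown amount, can the origin be found again? Is $\M^{(s)}$ equivalent to a translation invariant measure?
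\end{quote}

We answer both for every complex $s$.

\subsubsection{Hua--Pickrell measures and their spectral measures}
Let $H$ be the space of infinite Hermitian matrices, and write $X_N$ for the $N\times N$ corner of $X\in H$. The Hua--Pickrell measure $m^{(s)}$ is the $U(\infty)$-invariant measure on $H$ whose image under $X\mapsto X_N$ is, for all large $N$, a multiple of
\begin{equation}\label{HP}
\det(1+iX_N)^{-s-N}\det(1-iX_N)^{-\bar s-N}\,dX_N .
\end{equation}
It is a probability measure if $\Re s>-\frac12$. Otherwise it is infinite, and is defined up to a constant factor.

The Pickrell set $\Omega$ consists of the triples $\omega=((x_\ell)_{\ell\in\Z\setminus\{0\}},\gamma_1,\delta)$ with $\gamma_1,\delta\in\R$,
\[
x_1\ge x_2\ge\dots\ge0\ge\dots\ge x_{-2}\ge x_{-1},\qquad \gamma_2:=\delta-\sum x_\ell^2\ge0 .
\]
It carries the product topology, in which the sets $\{|\gamma_1|+\delta\le C\}$ are compact. Put
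\[
\zeta_\omega(z)=e^{-\gamma_1z-\gamma_2z^2/2}\prod_\ell(1-x_\ell z)e^{x_\ell z}.
\]
These are the Laguerre--P\'olya functions equal to $1$ at $0$, and they depend continuously on $\omega$. The ergodic $U(\infty)$-invariant probability measures on $H$ are the measures $\eta_\omega$ given by
\[
\int e^{i\sum r_jX_{jj}}\,\eta_\omega(dX)=\prod_j\zeta_\omega(ir_j)^{-1},
\]
see \cite{OV}. For each $s\in\C$ there is a unique $\sigma$-finite measure $\M^{(s)}$ on $\Omega$, the \emph{spectral measure}, such that
\begin{equation}\label{dec}
m^{(s)}=\int_\Omega\eta_\omega\,\M^{(s)}(d\omega),
\end{equation}
see \cite{BO,B1,B2} and \cite[\S1.1.4]{Q}. In the finite case, $\zeta_\omega$ is the random entire function studied in \cite{CNN,LV,As}.

\subsubsection{The translation flow}
The zeros $1/x_\ell$ of $\zeta_\omega$ will be called \emph{particles}, and their configuration is denoted by $\Y(\omega)$. For real $t\notin\Y(\omega)$ define $T_t\omega\in\Omega$ by
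\[
\zeta_{T_t\omega}(z)=\zeta_\omega(z+t)/\zeta_\omega(t).
\]
Then $\Y(T_t\omega)=\Y(\omega)-t$, and the asymptotic eigenvalues move by $x\mapsto x/(1-tx)$. For small $t$, the effect on $\eta_\omega$ is to tilt the law of each corner by $e^{t\tr X_N}$.

A fixed $t$ is almost never a particle (Proposition \ref{gauss}). Moreover $\Y$ is injective on a conull set, by \cite{Q} for real $s$ and by Lemma \ref{zeroone} in general. So $(T_t)$ is just the translation flow on configurations.

\subsubsection{Nonsingular transformations}
We refer to \cite{Aa,DS} for the following notions. An invertible nonsingular map $T$ of a measure space $(\Omega,\M)$ is \emph{conservative} if it has no wandering set of positive measure. It is \emph{totally dissipative} if the images of one wandering set cover almost all of the space. Its \emph{Maharam extension}
\[
\widetilde T(\omega,u)=\Big(T\omega,\;u-\log\frac{d\M\circ T}{d\M}(\omega)\Big)
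\]
preserves $\M\otimes e^udu$, and is conservative whenever $T$ is.

Translations in $u$ act on the $\widetilde T$-invariant functions. An ergodic $T$ has type $\mathrm{III}_1$ if these functions are constant. It has type $\mathrm{III}_\lambda$, $0<\lambda<1$, if this action is the rotation of $\R/(\log\lambda)\Z$. In both cases there is no equivalent $\sigma$-finite invariant measure. The same terms are used for flows.

\subsection{Formulation of the main results}

\subsubsection{The phase transition}
Let $n_\omega(t)$ be the number of particles in $(0,t)$ if $t>0$, and minus the number of particles in $(t,0)$ if $t<0$.

\begin{thm}\label{qi}
For all $s\in\C$ and $t\in\R$, the measure $\M^{(s)}$ is quasi-invariant under $T_t$, and
\[
\frac{d\M^{(s)}\circ T_t}{d\M^{(s)}}(\omega)=|\zeta_\omega(t)|^{2\Re s}\,e^{2\Im s\,(t-\pi n_\omega(t))}.
\]
\end{thm}

\begin{thm}\label{main}
Let $s\in\C$ and $\tau\in\R\setminus\{0\}$.
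\begin{enumerate}
\item If $|s|\le1$, then $T_\tau$ is conservative and ergodic on $(\Omega,\M^{(s)})$.
\item If $|s|>1$, then there is an almost everywhere defined Borel function $o:\Omega\to\R$ with $o(T_t\omega)=o(\omega)-t$. In particular $T_\tau$ is totally dissipative.
\end{enumerate}
More generally, let $s_1,\dots,s_d\in\C$. The same dichotomy holds for the diagonal action on $\M^{(s_1)}\otimes\dots\otimes\M^{(s_d)}$, with $|s|$ replaced by $(\sum|s_i|^2)^{1/2}$.
\end{thm}

An observer who is shown $\Y(\omega)+t$ can compute $o(\omega)+t$. This locates the displaced origin with an error that does not depend on $t$. When $|s|\le1$, conservativity rules out any such function $o$.

For a positive integer $s$, the measure $\M^{(s)}$ is the sine process with the reduced Palm measure at the origin taken $s$ times \cite{B4}. Thus one missing particle cannot be located, and two can. The transition is distinct from the one at $\Re s=-\frac12$. For example, $\M^{(-1)}$ is infinite and ergodic, while $\M^{(2)}$ is finite and dissipative.

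The closest earlier result is due to Bufetov \cite[\S2.8]{B3}. He noted that the Palm measure of the sine process, which is the case $s=1$, is quasi-invariant under translations with derivative $|\zeta_\omega(t)|^2$. He deduced its conservativity from his theorem that the sine process has excess one in the Paley--Wiener space. The other half of that theorem, on removing two particles, is closely related to dissipativity at $s=2$. We know of no earlier determination of the threshold, and of no earlier result on ergodicity or type for $s\neq0$. Our proofs do not use \cite{B3}.

\subsubsection{The Krieger type}

\begin{thm}\label{type}
Let $0<|s|\le1$. The flow $(T_t)$ on $(\Omega,\M^{(s)})$ has type $\mathrm{III}_1$. So does each $T_\tau$ with $\tau\ne0$, with one exception: if $\Re s=0$ and $\tau/\pi$ is rational with denominator $q$ in lowest terms, then $T_\tau$ has type $\mathrm{III}_\lambda$ with $\lambda=e^{-2\pi|s|/q}$.
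\end{thm}

\begin{cor}\label{cor}
\begin{enumerate}
\item The measure $\M^{(s)}$ is equivalent to a $\sigma$-finite translation invariant measure if and only if $s=0$ or $|s|>1$.
\item If $|s|\le1$ and the nonsingular flows on $\M^{(s)}$ and $\M^{(s')}$ are isomorphic, then $|s'|=|s|$.
\end{enumerate}
\end{cor}

Transitions of this kind were found for nonsingular Gaussian actions by Arano, Isono and Marrakchi \cite{AIM}. Our system is not Gaussian. However, the exponential moments of $\log\zeta_\omega$ away from the real axis are Gaussian up to a factor $2$, for an explicit probability measure equivalent to $\M^{(s)}$. We prove this in Section 2, for finite and infinite measures at once. The tool is the Borodin--Okounkov--Geronimo--Case formula, which was used for similar purposes in \cite{LOS,B3}.

Section 3 proves conservativity by the truncated second moment method of log-correlated fields, as in \cite{ABB,B3}. Ergodicity then follows from the Hopf argument, in the form developed for Bernoulli shifts in \cite{Ko,Da,BKV}. Section 4 finds the type by means of a coupling that moves a single particle over a long distance while keeping the density bounded in $L^2$.

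\section{Exponential moments of the spectral measure}

In this section $s$ is fixed and $\M=\M^{(s)}$. We write $\C_+$ for the upper half-plane and $\Log$ for the principal logarithm.

\subsection{The main estimate}
For $z\in\C_+$ put
\[
L_\omega(z)=iz-\gamma_1z-\frac{\gamma_2z^2}2+\sum_\ell\big(\Log(1-x_\ell z)+x_\ell z\big),\qquad V_\omega(z)=2\Re\big(\bar sL_\omega(z)\big).
\]
Thus $L_\omega$ is the logarithm of $e^{iz}\zeta_\omega(z)$ that vanishes at $0$, and it is continuous in $\omega$. For real $t\notin\Y(\omega)$,
\begin{equation}\label{cocycle}
\begin{gathered}
L_\omega(t)=\log|\zeta_\omega(t)|+i(t-\pi n_\omega(t)),\\
L_{T_t\omega}(z)=L_\omega(z+t)-L_\omega(t).
\end{gathered}
\end{equation}

Let $A=5|s|+2$, and fix any $h\ge1$ with $8A^216^Ae^{-h}\le1$. A \emph{neutral family} $\ba$ is a finite collection of charges $a_j\in\C$ at points $z_j\in\C_+$, with $\sum a_j=0$. It is \emph{admissible} if $\sum|a_j|\le4|s|+2$ and all $\Im z_j\ge h$. Set
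\[
\Lambda(z)=L(z)+s\Log(h-iz),\qquad S_\ba=2\Re\sum_j\bar a_j\Lambda(z_j).
\]
If $\bb$ is a second neutral family, with charges $b_l$ at $z'_l$, set
\[
Q(\ba,\bb)=-\Re\sum_{j,l}\bar a_jb_l\Log\big(-i(z_j-\bar z'_l)\big),\qquad Q(\ba)=Q(\ba,\ba).
\]
The form $Q$ is symmetric and $\R$-bilinear. Let $[z,z']$ denote the family with charge $1$ at $z$ and $-1$ at $z'$. Then
\begin{equation}\label{dipole}
Q([z,z'],[w,w'])=\log\frac{|z-\bar w'|\,|z'-\bar w|}{|z-\bar w|\,|z'-\bar w'|}.
\end{equation}

\begin{prop}\label{gauss}
The function $e^{V(ih)}$ is $\M$-integrable. Let $\mu$ be the probability measure proportional to $e^{V(ih)}\M$.
\begin{enumerate}
\item For every neutral $\ba$ we have $\E_\mu e^{S_\ba}\le2e^{Q(\ba)}$. If $\ba$ is admissible, then also $\E_\mu e^{S_\ba}\ge\frac12e^{Q(\ba)}$.
\item Under $\mu$, the configuration $\Y$ is determinantal. Its kernel is bounded, continuous and Hermitian, and defines a positive contraction.
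\end{enumerate}
\end{prop}

For admissible $\bb$, possibly $0$, let $\mu_\bb$ be the probability measure proportional to $e^{S_\bb}\mu$. Part (1) gives
\[
\E_{\mu_\bb}e^{\lambda S_\ba}\le4\exp\big(\lambda^2Q(\ba)+2\lambda Q(\ba,\bb)\big)\qquad(\lambda\in\R).
\]
Hence, for $u>0$,
\begin{equation}\label{tail}
\mu_\bb\big(|S_\ba-2Q(\ba,\bb)|\ge u\big)\le8e^{-u^2/(4Q(\ba))}.
\end{equation}

\subsubsection{Passage to the circle}
Let $\mathfrak r^{(N)}(X)$ be the point of $\Omega$ whose entire function is $\det(1-zX_N/N)$. For large $N$, let $\M_N$ be the image of $m^{(s)}$ under $\mathfrak r^{(N)}$. Under $\M_N$ there are $N$ particles $y_j$. Put
\[
\kappa(z)=\frac{N+iz}{N-iz},\qquad e^{i\theta_j}=\kappa(y_j),
\]
\[
L_N(z)=L(z)-iz-N\Log(1-iz/N).
\]
The difference $L_N-L$ is deterministic and tends to $0$ locally uniformly. The identity
\[
\frac{1-z/y}{1-iN/y}=\frac{1-iz/N}2\Big(1-\frac{\kappa(z)}{\kappa(y)}\Big)
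\]
gives
\begin{equation}\label{circle}
L_N(z)-L_N(iN)=\sum_{j=1}^N\Log\big(1-\kappa(z)e^{-i\theta_j}\big).
\end{equation}

For $s=0$, the points $e^{i\theta_j}$ form the circular unitary ensemble (CUE). For general $s$, formula \eqref{HP} shows that $\M_N$ has density proportional to $\exp(-2\Re(\bar sL_N(iN)))$ with respect to the CUE. Therefore $e^{V(ih)}\M_N$ is finite. Its normalization $\mu_N$ is the CUE reweighted by $\prod_jw_0(e^{i\theta_j})$, where
\[
w_0(e^{i\theta})=\big|(1-\kappa(ih)e^{-i\theta})^{\bar s}\big|^2 .
\]
Equivalently, under $\mu_N$ the points $e^{i\theta_j}$ form the determinantal process of the subspace
\[
\mathscr L_N=\{GP:\ \deg P<N\}\subset L^2(d\theta/2\pi),\qquad G(\xi)=(1-\kappa(ih)\xi)^s .
\]
We denote by $K_N$ the kernel of this process in the variable $y$.

\subsubsection{Three lemmas}
Write $D_N(w)=\E_{\mathrm{CUE}}\prod_jw(e^{i\theta_j})$ for the Toeplitz determinant of $w$.

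\begin{lem}\label{toeplitz}
Let $a_j\in\C$ and $|\kappa_j|<1$. Put $w(e^{i\theta})=\prod_j|(1-\kappa_je^{-i\theta})^{\bar a_j}|^2$ and
\[
E(w)=\exp\Big(-\sum_{j,l}\bar a_ja_l\Log(1-\kappa_j\bar\kappa_l)\Big).
\]
Then $D_N(w)\le E(w)$. If $\sum|a_j|\le A$ and all $|\kappa_j|\le e^{-h/N}$, then $D_N(w)\ge\frac12E(w)$.
\end{lem}

\begin{lem}\label{kernel}
For large $N$, the kernels $K_N$ extend holomorphically to $\{|\Im z|<h/10\}^2$, and are bounded there uniformly in $N$.
\end{lem}

\begin{lem}\label{vague}
For every $F\in C_c(\Omega)$ we have $\int F\,d\M_N\to\int F\,d\M$.
\end{lem}

We first deduce the proposition, and then prove the lemmas.

\begin{proof}[Proof of Proposition \ref{gauss}]
Let $\ba$ be neutral, and let $w_\ba$ be the weight of Lemma \ref{toeplitz} with $\kappa_j=\kappa(z_j)$. By \eqref{circle},
\[
\E_{\mu_N}\exp\Big(2\Re\sum\bar a_jL_N(z_j)\Big)=\frac{D_N(w_0w_\ba)}{D_N(w_0)}.
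\]
Locally uniformly in $z,z'\in\C_+$, we have
\[
1-\kappa(z)\overline{\kappa(z')}\sim\frac2N\big(-i(z-\bar z')\big),\qquad |\kappa(z)|=1-\frac{2\Im z}N+O(N^{-2}).
\]
By neutrality the factors $2/N$ cancel, so
\[
\frac{E(w_0w_\ba)}{E(w_0)}\longrightarrow\exp\Big(Q(\ba)-2\Re\sum\bar a_js\Log(h-iz_j)\Big).
\]
For large $N$, the lower bound of Lemma \ref{toeplitz} applies to $w_0$. It also applies to $w_0w_\ba$ if $\ba$ is admissible. Hence
\begin{equation}\label{finiteN}
\E_{\mu_N}e^{S_\ba}\le(2+o(1))e^{Q(\ba)},
\end{equation}
locally uniformly in the $z_j$. For admissible $\ba$ we also get $\liminf\E_{\mu_N}e^{S_\ba}\ge\frac12e^{Q(\ba)}$.

Next we show that $(\mu_N)$ is tight. By Lemma \ref{kernel}, the particles have uniformly bounded intensity. So there is a particle in $[-\eps,\eps]$ with probability at most $C\eps$, and $\E_{\mu_N}\sum_{|y_j|>\eps}y_j^{-2}\le C/\eps$. Thus $\delta=\sum y_j^{-2}$ is tight. For $v>0$ we have
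\[
|L(iv)+v+i\gamma_1v|\le\delta v^2/2 .
\]
Since $\Im(L(2ih)-L(ih))$ is tight by \eqref{finiteN}, so is $\gamma_1$.

Choose $F\in C_c(\Omega)$ with $0\le F\le1$ and $\mu_N(F)\ge\frac12$ for all large $N$. By Lemma \ref{vague}, applied to $Fe^{V(ih)}$, the total masses of the measures $e^{V(ih)}\M_N$ are bounded. These measures are therefore tight. They converge vaguely, hence weakly, to $e^{V(ih)}\M$. This proves integrability, and also
\begin{equation}\label{weak}
\mu_N\Longrightarrow\mu .
\end{equation}
By \eqref{finiteN} for $2\ba$, the variables $e^{S_\ba}$ are uniformly integrable, and (1) follows.

By Lemma \ref{kernel} and Montel's theorem, a subsequence of the projection kernels $K_N$ converges locally uniformly. The limit is a kernel as in (2), and the corresponding determinantal processes converge. As $\Y$ is continuous in $\omega$, (2) follows from \eqref{weak}.
\end{proof}

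\begin{proof}[Proof of Lemma \ref{toeplitz}]
The function
\[
\psi(\xi)=\prod_j(1-\kappa_j/\xi)^{\bar a_j}(1-\bar\kappa_j\xi)^{-a_j}=\sum_{k\in\Z}\psi_k\xi^k
\]
has modulus $1$ on the unit circle. So the Hankel operator $\Gamma=(\psi_{j+k+1})_{j,k\ge0}$ is a contraction. The Borodin--Okounkov--Geronimo--Case formula \cite{BOk,BW,GC} states that
\[
D_N(w)=E(w)\det(1-\Pi\Gamma\Gamma^*\Pi),
\]
where $\Pi$ is the projection onto the indices $\ge N$. Consequently
\[
1-\sum_{k>N}k|\psi_k|^2\le D_N(w)/E(w)\le1 .
\]

If $|\kappa|\le e^{-h/N}$ and $|\log\rho|\le h/2N$, then
\begin{equation}\label{log2}
|\Log(1-\kappa\rho)-\Log(1-\kappa)|\le\int_0^{h/2N}\frac{du}{h/N-u}=\log2 .
\end{equation}
Take $\rho=e^{h/2N}$. On the circle $|\xi|=\rho$ we get $|\psi|\le4^A$. Expanding in geometric series shows that the $L^2$ norm of $\xi\psi'/\psi$ on this circle is at most $2A\sqrt{N/h}$. By Parseval's identity,
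\[
\sum_{k>N}k|\psi_k|^2\le\frac{e^{-h}}N\sum_kk^2\rho^{2k}|\psi_k|^2\le\frac{4A^216^Ae^{-h}}h\le\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{kernel}]
Let $f=GP\in\mathscr L_N$ have norm $1$. Its $L^2$ means on the circles of radius $\rho\le1$ are at most $1$.

For $1<\rho\le e^{h/2N}$, put $P^*(\xi)=\xi^{N-1}\overline{P(1/\bar\xi)}$. By \eqref{log2},
\[
|f(\rho e^{i\theta})|\le e^{h/2}4^{|s|}\,|(GP^*)(e^{i\theta}/\rho)|.
\]
Since $GP^*\in\mathscr L_N$ also has norm $1$, the means of $f$ on these circles are bounded too.

The mean value inequality on discs of radius $h/8N$ now gives $|f(\xi)|^2\le CN$ for $|\log|\xi||\le h/4N$. Hence $\sum_k|f_k(\xi)|^2\le CN$ there, for any orthonormal basis $(f_k)$ of $\mathscr L_N$. For large $N$, the map $\kappa$ sends the strip $|\Im z|<h/10$ into this annulus. It remains to note that $d\theta/2\pi=N\,dy/(\pi(N^2+y^2))$.
\end{proof}

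\begin{proof}[Proof of Lemma \ref{vague}]
We use two facts from \cite{OV} and \cite[\S5]{BO}.
\begin{itemize}
\item For $\eta_\omega$-almost every $X$, we have $\mathfrak r^{(N)}(X)\to\omega$.
\item If $\mathfrak r^{(N)}(X)\to\omega$ and $u$ is Haar distributed in $U(N)$, then each fixed corner of $uX_Nu^*$ converges in law to the same corner under $\eta_\omega$.
\end{itemize}
By \eqref{dec}, the limit $\mathfrak r^{(\infty)}(X)$ exists $m^{(s)}$-almost everywhere, and it pushes $m^{(s)}$ forward to $\M$.

Fix $n$ for which \eqref{HP} holds, and let $\phi(X)=\exp(-\tr X_n^2)$. This function is $m^{(s)}$-integrable. Let $\phi_N$ be its average over $U(N)$. Then $\phi_N(X)\to\phi_\infty(X):=\eta_{\mathfrak r^{(\infty)}(X)}(\phi)$ almost everywhere. By invariance and \eqref{dec}, the functions $\phi$, $\phi_N$ and $\phi_\infty$ have the same integral.

Each entry of $uX_Nu^*$ has second moment at most $2(\gamma_1^2+\delta)$, evaluated at $\mathfrak r^{(N)}(X)$. So Jensen's inequality gives $\phi_N\ge\exp(-2n^2(\gamma_1^2+\delta))$. Hence $|F\circ\mathfrak r^{(N)}|\le C_F\phi_N$, and the generalized dominated convergence theorem applies.
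\end{proof}

\subsection{Quasi-invariance}

\begin{proof}[Proof of Theorem \ref{qi}]
Let $g_N(z)=(z+t)/(1-tz/N^2)$, so that $\kappa(g_N(z))=\kappa(t)\kappa(z)$. Let $F$ be a bounded continuous function on the space of holomorphic functions on $\C_+$. The CUE is rotation invariant, so \eqref{circle} gives
\begin{multline*}
\E_{\mu_N}F\big(L_N-L_N(ih)\big)\\
=\E_{\mu_N}\Big[F\big(L_N\circ g_N-L_N(g_N(ih))\big)\,e^{2\Re(\bar s(L_N(g_N(ih))-L_N(ih)))}\Big].
\end{multline*}
We pass to the limit by \eqref{weak}, using \eqref{finiteN} for uniform integrability. The function $L_\omega-L_\omega(ih)$ determines $\omega$, and $t$ is almost surely not a particle. By \eqref{cocycle} we obtain
\begin{equation}\label{J}
\frac{d\mu\circ T_t}{d\mu}=J_t:=e^{V(t+ih)-V(ih)}.
\end{equation}
Since $V_{T_t\omega}(ih)=V_\omega(t+ih)-V_\omega(t)$, the derivative for $\M$ is $e^{V_\omega(t)}$. By \eqref{cocycle}, this is the stated formula.
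\end{proof}

\subsection{A zero--one law}
Write $\omega\sim\omega'$ if
\[
\frac{\zeta_{\omega'}(z)}{\zeta_\omega(z)}=\prod_{j=1}^r\frac{1-z/y_j'}{1-z/y_j}
\]
for some $r\ge0$ and nonzero reals $y_j,y_j'$. In this case put
\[
c(\omega,\omega')=\sum_j\big(v(y_j')-v(y_j)\big),\qquad v(y)=2\Re s\,\log|y|+2\pi\Im s\,\mathbf 1_{y>0}.
\]
On $\C_+$ we have $\Log(1-z/y)=\Log(z-y)-\log|y|-i\pi\mathbf 1_{y>0}$. Therefore
\begin{equation}\label{homoclinic}
V_{\omega'}(t+ih)-V_\omega(t+ih)\longrightarrow-c(\omega,\omega')\qquad(t\to\infty).
\end{equation}

\begin{lem}\label{zeroone}
The map $\Y$ is injective on a conull set. If a bounded Borel function takes equal values at any two equivalent points of some conull set, then it is almost everywhere constant.
\end{lem}

\begin{proof}
We have $Q([ie^n,ih])=n+O(1)$. By \eqref{tail} and the Borel--Cantelli lemma, on a conull set $\Omega_*$,
\begin{equation}\label{radial}
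\Lambda(ie^n)=o(n)\qquad(n\to\infty).
\end{equation}
Suppose that the configurations of $\omega,\omega'\in\Omega_*$ differ by finitely many particles. Then
\[
L_{\omega'}(z)-L_\omega(z)=c_1z+c_2z^2+\sum_{j\le r'}\Log(1-z/y_j')-\sum_{j\le r}\Log(1-z/y_j).
\]
At $z=ie^n$ this is $o(n)$, which forces $c_1=c_2=0$ and $r=r'$. Thus $\omega\sim\omega'$, and $\omega=\omega'$ if the configurations coincide.

Now let $F$ be as in the statement. Sample $\omega,\omega'$ from $\mu$, conditionally independently given the particles outside $[-R,R]$. Almost surely $\omega\sim\omega'$, so $F(\omega)=F(\omega')$. Hence $F$ agrees almost everywhere with a function of the particles outside $[-R,R]$, for every $R$. A determinantal process given by a locally trace class positive contraction has trivial tail $\sigma$-algebra \cite{OO,L2,BQS}. By Proposition \ref{gauss}(2), $F$ is constant.
\end{proof}

\section{The phase transition}

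We treat the products in Theorem \ref{main} directly. Choose one $h$ that suits all of $s_1,\dots,s_d$. In this section $\M$ and $\mu$ denote the product measures, $\sim$ is understood coordinatewise, and $V$ and $c$ are summed over the coordinates. Formulas \eqref{J} and \eqref{homoclinic} remain valid. So does Lemma \ref{zeroone}, since the $d$ configurations form one determinantal process on $d$ copies of $\R$. Put
\[
\sigma^2=\sum_i|s_i|^2,\qquad U(z)=\sum_i2\Re\big(\bar s_i\Lambda_i(z)\big)=V(z)+2\sigma^2\log|h-iz| .
\]
Then
\begin{equation}\label{JU}
J_t\asymp(1+|t|)^{-2\sigma^2}e^{U(t+ih)-U(ih)}.
\end{equation}

All neutral families in this section have real charges. We write $U_\ba=\sum a_jU(z_j)$, and $\mu_\bb$ now denotes the probability measure proportional to $e^{U_\bb}\mu$. Suppose that $\sum|b_l|\le4$ and that all points of $\bb$ have imaginary part at least $h$. For any neutral $\ba$, Proposition \ref{gauss} gives
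\begin{equation}\label{U1}
\E_\mu e^{U_\ba}\le Ce^{\sigma^2Q(\ba)},\qquad \E_\mu e^{U_\bb}\ge C^{-1}e^{\sigma^2Q(\bb)}.
\end{equation}
If $\sigma>0$, it follows as before that
\begin{equation}\label{U2}
\mu_\bb\big(|U_\ba-2\sigma^2Q(\ba,\bb)|\ge u\big)\le Ce^{-u^2/(4\sigma^2Q(\ba))}.
\end{equation}

\subsection{Dissipativity}

\begin{prop}\label{diss}
If $\sigma>1$, then $\int_\R J_t\,dt<\infty$ almost surely.
\end{prop}

\begin{proof}
Let $R=e^n$. For $R\le|t|\le eR$ we have $Q([t+ih,iR])=n+O(1)$. By \eqref{U1}, Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
\int_{R\le|t|\le eR}e^{U(t+ih)-U(iR)}\,dt\le n^2R^{1+\sigma^2}
\]
for all large $n$. By \eqref{radial}, $U(iR)-U(ih)=o(n)$ almost surely. So \eqref{JU} gives
\[
\int_{R\le|t|\le eR}J_t\,dt\le e^{(1-\sigma^2+o(1))n},
\]
which is summable in $n$.
\end{proof}

\begin{com}\em
The term $U(iR)-U(ih)$ carries half of the variance of $\log J_t$. It is common to all $t$ of size $R$, so it does not affect the exponent. Ignoring this correlation would suggest the threshold $\sqrt2$, as would the growth exponents stated in \cite[\S1.3]{B3}. On the critical circle this same term produces the recurrence, as the next proof shows.
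\end{com}

\subsection{Conservativity}

\begin{prop}\label{cons}
If $\sigma\le1$ and $\tau>0$, then $\sum_{j\ge0}J_{j\tau}=\infty$ almost surely.
\end{prop}

\begin{proof}
We may assume $\sigma>0$. By \eqref{homoclinic} and Lemma \ref{zeroone}, it suffices to prove divergence with positive probability.

We will choose constants $B$ and $M$, in this order, and then let $n\to\infty$. Unless indicated otherwise, implied constants do not depend on $B$, $M$ or $n$. Put
\[
R=e^n,\qquad m=n-\lceil(B+1)\sqrt n\,\rceil,\qquad I=\tau\Z\cap[R,2R].
\]
For $t\in I$ and $0\le k\le m$, put $z_{t,k}=t+ihe^k$ and
\[
U_{t,k}=U(z_{t,k})-U(z_{t,m}),\quad U_t'=U(z_{t,m})-U(iR),\quad Z=U(iR)-U(ih).
\]
Thus $U(t+ih)-U(ih)=U_{t,0}+U_t'+Z$. Let $\mathcal G_t$ be the event that
\begin{gather*}
U_{t,k}\le2\sigma^2(m-k)+B\sqrt n\quad\text{for all }0\le k\le m,\\
U_t'\ge-\sqrt n,\qquad \sigma^2M\sqrt n\le Z\le3\sigma^2M\sqrt n .
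\end{gather*}
Define
\[
W=\frac1{|I|}\sum_{t\in I}e^{U_{t,0}-\sigma^2m}\,\mathbf 1_{\mathcal G_t}.
\]

\emph{The first moment.} Fix $t\in I$. Let $\eps=M/\sqrt n\le1$ and
\[
\bb=[z_{t,0},z_{t,m}]+\eps\,[iR,ih].
\]
Formula \eqref{dipole} gives
\begin{align*}
Q([z_{t,k},z_{t,m}],\bb)&=m-k+O(1),& Q([z_{t,k},z_{t,l}])&\le|k-l|,\\
Q([z_{t,m},iR],\bb)&=O(1),& Q([z_{t,m},iR])&=n-m+O(1),\\
Q([iR,ih],\bb)&=M\sqrt n+O(1),& Q([iR,ih])&=n+O(1).
\end{align*}
We check the three conditions in $\mathcal G_t$ under $\mu_\bb$, using \eqref{U2} and one line of this table for each.

The variables $\xi_k=U_{t,k}-2\sigma^2Q([z_{t,k},z_{t,m}],\bb)$ satisfy $\xi_m=0$ and $\|\xi_k-\xi_l\|_4\le C|k-l|^{1/2}$. By dyadic chaining,
\[
\big\|\max_k|\xi_k|\big\|_4\le C\sum_{2^j\le m}(m2^{-j})^{1/4}2^{j/2}\le C\sqrt n .
\]
So we can fix $B$ such that the first condition fails with probability at most $\frac16$.

The condition on $U_t'$ fails with probability $o(1)$, because $n-m=o(n)$. The condition on $Z$ fails with probability at most $Ce^{-M^2/C}$. Fix $M$ so that this is at most $\frac16$ and so that $\sigma^2(M-B-1)\ge2$. Then $\mu_\bb(\mathcal G_t)\ge\frac12$ for large $n$.

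On $\mathcal G_t$ we have $\eps Z\le3\sigma^2M^2$. Also $Q(\bb)\ge m-O(1)$. By \eqref{U1},
\[
\E_\mu\big[e^{U_{t,0}}\mathbf 1_{\mathcal G_t}\big]\ge e^{-3\sigma^2M^2}\mu_\bb(\mathcal G_t)\,\E_\mu e^{U_\bb}\ge c_M\,e^{\sigma^2m},
\]
where $c_M>0$ does not depend on $t$ or $n$. Hence $\E_\mu W\ge c_M$.

\emph{The second moment.} Let $t,t'\in I$. If $|t-t'|>he^m$, then
\[
Q\big([z_{t,0},z_{t,m}]+[z_{t',0},z_{t',m}]\big)=2m+O(1).
\]
By \eqref{U1}, these pairs contribute at most $C$ to $\E_\mu W^2$.

Otherwise, let $k\ge0$ be the least integer with $|t-t'|\le he^k$. The proportion of pairs with a given $k$ is at most $Ce^{k-n}$. The first condition in $\mathcal G_t$ gives
\[
e^{U_{t,0}}\mathbf 1_{\mathcal G_t}\le e^{2\sigma^2(m-k)+B\sqrt n}\,e^{U(z_{t,0})-U(z_{t,k})}.
\]
By \eqref{dipole} and the choice of $k$, we have $Q([z_{t,0},z_{t,k}],[z_{t',0},z_{t',m}])=O(1)$. The sum of these two families therefore has $Q=k+m+O(1)$. So \eqref{U1} yields
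\[
e^{-2\sigma^2m}\,\E_\mu\big[e^{U_{t,0}+U_{t',0}}\mathbf 1_{\mathcal G_t}\big]\le Ce^{\sigma^2(m-k)+B\sqrt n}.
\]
Since $\sigma\le1$,
\[
\E_\mu W^2\le C+C\sum_{k=0}^me^{k-n+\sigma^2(m-k)+B\sqrt n}\le C+C(n+1)e^{-\sqrt n}.
\]

\emph{End of the proof.} By the Paley--Zygmund inequality, $\mu(W\ge c_M/2)$ is bounded below as $n\to\infty$. On this event, \eqref{JU} and the last two conditions in $\mathcal G_t$ give
\begin{align*}
\sum_{t\in I}J_t&\ge C^{-1}c_M\,e^{n-2\sigma^2n+\sigma^2m+(\sigma^2M-1)\sqrt n}\\
&\ge c_M'\,e^{(1-\sigma^2)n+\sqrt n},
\end{align*}
with $c'_M>0$. With positive probability this happens for infinitely many $n$, and then the series diverges.
\end{proof}

\subsection{Ergodicity}
Let $\sigma\le1$ and $\tau>0$. By Proposition \ref{cons} and Hopf's criterion \cite{Aa}, $T_\tau$ is conservative. Hence so is its Maharam extension
\[
\widetilde T(\omega,u)=(T_\tau\omega,\,u-V_\omega(\tau)).
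\]
A function on $\Omega^d$ is called \emph{local} if it depends only on the particles in a bounded interval. Since $\Y$ is injective on a conull set, bounded local functions are dense in $L^2(\mu)$.

\begin{lem}\label{hopf}
Let $\Psi$ be a bounded $\widetilde T$-invariant function. There is a conull set such that any two equivalent points $\omega\sim\omega'$ in it satisfy
\begin{equation}\label{Psi}
\Psi\big(\omega',u-c(\omega,\omega')\big)=\Psi(\omega,u)\quad\text{for almost every }u .
\end{equation}
\end{lem}

\begin{proof}
Put $\varrho(\omega,u)=u-V_\omega(ih)$ and $g=e^{-2|\varrho|}$. The measure $g\cdot(\M\otimes e^udu)$ is finite by Proposition \ref{gauss}; let $\nu$ be its normalization. Let $\mathcal I$ be the invariant $\sigma$-algebra of $\widetilde T$.

Consider $F=f\cdot\chi(\varrho)$, where $f$ is bounded and local, and $\chi$ is bounded and Lipschitz. By Hopf's ratio ergodic theorem, almost everywhere
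\begin{equation}\label{ratio}
\frac{\sum_{j<n}(Fg)\circ\widetilde T^j}{\sum_{j<n}g\circ\widetilde T^j}\longrightarrow\E_\nu[F\mid\mathcal I],
\end{equation}
and the denominator tends to infinity.

Compare the orbits of $(\omega,u)$ and $(\omega',u-c(\omega,\omega'))$. The values of $f$ along them eventually agree. By \eqref{cocycle},
\[
\varrho(\widetilde T^j(\omega,u))=u-V_\omega(j\tau+ih).
\]
So, by \eqref{homoclinic}, the values of $\varrho$ along the two orbits differ by $o(1)$. It follows that the limits in \eqref{ratio} agree whenever both points lie in the conull set where \eqref{ratio} holds and the denominator diverges.

Such functions $F$ span a dense subspace of $L^2(\nu)$. Thus $\Psi=\E_\nu[\Psi\mid\mathcal I]$ is the almost everywhere limit of a sequence of linear combinations of these limits. Fubini's theorem completes the proof.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{main}]
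Replacing $T_\tau$ by its inverse, we may assume $\tau>0$. Let $\sigma\le1$. Conservativity was shown above. A bounded $T_\tau$-invariant function is a $\widetilde T$-invariant function that does not depend on $u$. By Lemmas \ref{hopf} and \ref{zeroone}, it is constant.

Let $\sigma>1$. By Proposition \ref{diss}, the measure $e^{V_\omega(t+ih)}dt$ on $\R$ is finite for almost every $\omega$. Its density is positive, so it has a unique median $o(\omega)$. By \eqref{cocycle}, $o(T_t\omega)=o(\omega)-t$. The set $\{0\le o<\tau\}$ is wandering, and its images cover almost all of the space.
\end{proof}

\section{The Krieger type}

We return to one parameter $s$, with $0<|s|\le1$, and to the notation of Section 2. Fix $\tau>0$.

\subsection{Periods of invariant functions}
Let $\Psi$ be a bounded $\widetilde T$-invariant function. Convolution in $u$ preserves invariance. So, to identify all such functions, we may assume that $\Psi$ is uniformly Lipschitz in $u$. Then \eqref{Psi} holds for every $u$.

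\begin{prop}\label{period}
For distinct nonzero reals $\alpha,\beta$, the number $\Delta=v(\beta)-v(\alpha)$ is a period of $\Psi(\omega,\cdot)$ for almost every $\omega$.
\end{prop}

The proof uses the following coupling, which we construct afterwards.

\begin{lem}\label{move}
Fix $\alpha,\beta$ as above. For small $\eps>0$ and every $r\ge h/\eps$, there is a random pair $(\omega,\omega')$ with the following properties.
\begin{enumerate}
\item The law of $\omega$ is $\mu$. The law of $\omega'$ has a density with respect to $\mu$, of $L^2(\mu)$-norm at most a constant $C_\eps$ independent of $r$.
\item With probability tending to $1$ as $\eps\to0$, uniformly in $r$, there are reals $p,p'$ such that
\[
\frac{\zeta_{\omega'}(z)}{\zeta_\omega(z)}=\frac{1-z/p'}{1-z/p},\qquad \Big|\frac pr-\alpha\Big|\le\sqrt\eps,\qquad\Big|\frac{p'}r-\beta\Big|\le\sqrt\eps .
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition \ref{period}]
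Fix $u$, and put $\Psi_1=\Psi(\cdot,u)$ and $\Psi_2=\Psi(\cdot,u-\Delta)$. Given a small $\eps$, choose a bounded local $f$ with
\[
\|f-\Psi_2\|_{L^2(\mu)}\le\eps/(1+C_\eps).
\]
Take $r$ so large that $f(\omega)=f(\omega')$ on the event $\mathcal E$ of Lemma \ref{move}(2).

On $\mathcal E$ we have $c(\omega,\omega')=v(p')-v(p)=\Delta+O(\sqrt\eps)$. By (1), both points lie almost surely in the conull set of Lemma \ref{hopf}. So \eqref{Psi} gives $|\Psi_1(\omega)-\Psi_2(\omega')|\le C\sqrt\eps$ on $\mathcal E$. By (1) and the Cauchy--Schwarz inequality,
\[
\E|\Psi_2(\omega')-f(\omega')|+\E|f(\omega)-\Psi_2(\omega)|\le\eps .
\]
Therefore
\[
\E_\mu|\Psi_1-\Psi_2|\le C\sqrt\eps+\eps+2\|\Psi\|_\infty\,\mathbb P(\mathcal E^c).
\]
Letting $\eps\to0$ gives $\Psi_1=\Psi_2$ almost everywhere. Continuity in $u$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{move}]
Let $z_\alpha=r(\alpha+i\eps)$ and $z_\beta=r(\beta+i\eps)$. The family $\bb=[z_\alpha,z_\beta]$ is admissible, and
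\[
Q(\bb)=\log\frac{(\alpha-\beta)^2+4\eps^2}{4\eps^2}=2\log\frac1\eps+O(1).
\]
The law of $\omega'$ will be $\mu_\bb$. By Proposition \ref{gauss}, its density has squared $L^2$-norm at most $8e^{2Q(\bb)}$, which does not depend on $r$. This gives (1).

\emph{Construction of the pair.} Let $\mu_N'$ be the normalization of $e^{S_\bb}\mu_N$. By \eqref{circle}, it is the determinantal process of the subspace
\[
\mathscr L_N'=\frac{\xi-\kappa(z_\alpha)}{\xi-\kappa(z_\beta)}\,\mathscr L_N .
\]
Both $\mathscr L_N$ and $\mathscr L_N'$ contain the $(N-1)$-dimensional subspace
\[
\{(\xi-\kappa(z_\alpha))\,GP:\ \deg P<N-1\}.
\]
The determinantal processes of two nested finite-dimensional subspaces can be coupled so that the smaller configuration is contained in the larger \cite[Theorem 3.8]{L1}. Gluing two such couplings, we couple $\mu_N$ and $\mu_N'$ so that they share $N-1$ particles. In other words,
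\begin{equation}\label{swap}
(1-xz)\,\zeta_{\omega'}(z)=(1-x'z)\,\zeta_\omega(z),
\end{equation}
with real $x,x'$ satisfying $x^2\le\delta(\omega)$ and $x'^2\le\delta(\omega')$.

By \eqref{weak} and \eqref{finiteN}, we have $\mu_N'\Rightarrow\mu_\bb$. So the quadruples $(\omega,\omega',x,x')$ are tight. A subsequential limit is a coupling of $\mu$ and $\mu_\bb$ that satisfies \eqref{swap}. Put $p=1/x$ and $p'=1/x'$, allowing the value $\infty$.

\emph{Location of the two particles.} Let $\phi(y)=\log(|y-z_\alpha|/|y-z_\beta|)$, with $\phi(\infty)=0$. By \eqref{swap},
\[
S_\bb(\omega')-S_\bb(\omega)=2\big(\phi(p')-\phi(p)\big).
\]
By \eqref{tail}, outside an event of probability at most $16e^{-Q(\bb)/256}$,
\[
S_\bb(\omega)\le\tfrac18Q(\bb),\qquad S_\bb(\omega')\ge\tfrac{15}8Q(\bb).
\]
When both inequalities hold,
\begin{equation}\label{gain}
\phi(p')-\phi(p)\ge\tfrac74\log(1/\eps)-O(1).
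\end{equation}
On the other hand,
\[
\phi(p')\le\log\Big(1+\frac{|\alpha-\beta|}{|p'/r-\beta-i\eps|}\Big),\qquad
-\phi(p)\le\log\Big(1+\frac{|\alpha-\beta|}{|p/r-\alpha-i\eps|}\Big).
\]
If $|p/r-\alpha|>\sqrt\eps$ or $|p'/r-\beta|>\sqrt\eps$, these two bounds add up to at most $\frac32\log(1/\eps)+O(1)$. For small $\eps$ this contradicts \eqref{gain}, which proves (2).
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{type}]
A transformation and its inverse have the same type, so we keep $\tau>0$.

Suppose $\Re s\ne0$. Taking $\alpha=1$ and $\beta>0$ in Proposition \ref{period}, we see that every real number is a period of $\Psi$. So $\Psi$ does not depend on $u$, and it is constant because $T_\tau$ is ergodic. The type is $\mathrm{III}_1$.

Suppose $\Re s=0$. Taking $\alpha=-1$ and $\beta=1$, we see that $2\pi\Im s$ is a period of $\Psi$. All values of $c$ are integer multiples of this period. By \eqref{Psi} and Lemma \ref{zeroone}, $\Psi$ is a function of $u$ alone.

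In this case $V_\omega(\tau)=2\Im s\,(\tau-\pi n_\omega(\tau))$. Hence the bounded invariant functions are exactly the bounded functions of $u$ that are invariant under the group
\[
2|s|\,(\pi\Z+\tau\Z).
\]
If $\tau/\pi$ is irrational, this group is dense and the type is $\mathrm{III}_1$. If $\tau/\pi$ has denominator $q$, the group is $(2\pi|s|/q)\Z$, and the type is $\mathrm{III}_\lambda$ with $\lambda=e^{-2\pi|s|/q}$.

In both cases $T_1$ has type $\mathrm{III}_1$. Its Maharam extension is ergodic, and hence so is that of the flow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) The measure $\M^{(0)}$ is invariant by Theorem \ref{qi}. For $0<|s|\le1$, Theorem \ref{type} excludes an equivalent $\sigma$-finite invariant measure. For $|s|>1$, the function
\[
\Phi(\omega)=\int_\R e^{V_\omega(t+ih)}\,dt
\]
is positive, and is finite almost everywhere by Proposition \ref{diss}. It satisfies $\Phi(T_t\omega)=e^{-V_\omega(t)}\Phi(\omega)$. By Theorem \ref{qi}, the measure $\Phi\cdot\M^{(s)}$ is invariant.

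(2) By Theorem \ref{main}, $|s'|\le1$. Suppose, say, that $|s|<|s'|$, and let $s''=\sqrt{1-|s|^2}$. The diagonal flow is conservative on $\M^{(s)}\otimes\M^{(s'')}$ and totally dissipative on $\M^{(s')}\otimes\M^{(s'')}$. So the flows on $\M^{(s)}$ and $\M^{(s')}$ are not isomorphic.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aa} J. Aaronson, \emph{An Introduction to Infinite Ergodic Theory}, Amer. Math. Soc., 1997.

\bibitem{AIM} Y. Arano, Y. Isono, A. Marrakchi, Ergodic theory of affine isometric actions on Hilbert spaces, \emph{Geom. Funct. Anal.} 31 (2021).

\bibitem{ABB} L.-P. Arguin, D. Belius, P. Bourgade, Maximum of the characteristic polynomial of random unitary matrices, \emph{Comm. Math. Phys.} 349 (2017).

\bibitem{As} T. Assiotis, Random entire functions from random polynomials with real zeros, \emph{Adv. Math.} 410 (2022).

\bibitem{BW} E. Basor, H. Widom, On a Toeplitz determinant identity of Borodin and Okounkov, \emph{Integral Equations Operator Theory} 37 (2000).

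\bibitem{BKV} M. Bj\"orklund, Z. Kosloff, S. Vaes, Ergodicity and type of nonsingular Bernoulli actions, \emph{Invent. Math.} 224 (2021).

\bibitem{BOk} A. Borodin, A. Okounkov, A Fredholm determinant formula for Toeplitz determinants, \emph{Integral Equations Operator Theory} 37 (2000).

\bibitem{BO} A. Borodin, G. Olshanski, Infinite random matrices and ergodic measures, \emph{Comm. Math. Phys.} 223 (2001).

\bibitem{B1} A. I. Bufetov, Ergodic decomposition for measures quasi-invariant under a Borel action of an inductively compact group, \emph{Sb. Math.} 205 (2014).

\bibitem{B2} A. I. Bufetov, Finiteness of ergodic unitarily invariant measures on spaces of infinite matrices, \emph{Ann. Inst. Fourier} 64 (2014).

\bibitem{B3} A. I. Bufetov, The sine-process has excess one, arXiv:1912.13454.

\bibitem{B4} A. I. Bufetov, A Palm hierarchy for determinantal point processes with the confluent hypergeometric kernel, the decomposing measures in the problem of harmonic analysis on the infinite-dimensional unitary group, arXiv:2401.00518.

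\bibitem{BQS} A. I. Bufetov, Y. Qiu, A. Shamov, Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture, \emph{J. Eur. Math. Soc.} 23 (2021).

\bibitem{CNN} R. Chhaibi, J. Najnudel, A. Nikeghbali, The circular unitary ensemble and the Riemann zeta function: the microscopic landscape and a new approach to ratios, \emph{Invent. Math.} 207 (2017).

\bibitem{Da} A. I. Danilenko, Weak mixing for nonsingular Bernoulli actions of countable amenable groups, \emph{Proc. Amer. Math. Soc.} 147 (2019).

\bibitem{DS} A. I. Danilenko, C. E. Silva, Ergodic theory: nonsingular transformations, arXiv:0803.2424.

\bibitem{GC} J. S. Geronimo, K. M. Case, Scattering theory and polynomials orthogonal on the unit circle, \emph{J. Math. Phys.} 20 (1979).

\bibitem{Ko} Z. Kosloff, Proving ergodicity via divergence of time averages, \emph{Studia Math.} 248 (2019).

\bibitem{LOS} G. Lambert, D. Ostrovsky, N. Simm, Subcritical multiplicative chaos for regularized counting statistics from random matrix theory, \emph{Comm. Math. Phys.} 360 (2018).

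\bibitem{LV} Y. Li, B. Valk\'o, Operator level limit of the circular Jacobi $\beta$-ensemble, \emph{Random Matrices Theory Appl.} 11 (2022).

\bibitem{L1} R. Lyons, Determinantal probability: basic properties and conjectures, \emph{Proc. ICM Seoul 2014}, vol. IV.

\bibitem{L2} R. Lyons, A note on tail triviality for determinantal point processes, \emph{Electron. Commun. Probab.} 23 (2018).

\bibitem{OV} G. Olshanski, A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices, \emph{Amer. Math. Soc. Transl. Ser. 2} 175 (1996).

\bibitem{OO} H. Osada, S. Osada, Discrete approximations of determinantal point processes on continuous spaces: tree representations and tail triviality, \emph{J. Stat. Phys.} 170 (2018).

\bibitem{Q} Y. Qiu, Infinite random matrices and ergodic decomposition of finite or infinite Hua--Pickrell measures, arXiv:1410.1167; \emph{Adv. Math.} 308 (2017).

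\end{thebibliography}

\end{document}
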